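# Bits per Digit in Distributed Strongly Convex Optimization, in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $N$ workers hold $L$-smooth functions on $\mathbb R^d$ whose average is $\mu$-strongly convex, and let $\kappa=L/\mu$. The accelerated DEED scheme of Ye, Xiao and Sun locates the minimizer to accuracy $\varepsilon$ with $\tilde O(Nd\sqrt\kappa\log\frac1\varepsilon)$ bits. We prove that the optimal number of bits is
$$\tilde\Theta\Big(d\cdot\min\{Nd,\;N+N^{3/4}\sqrt\kappa\}\cdot\log\tfrac1\varepsilon\Big),$$
where only constants and powers of $\log 2\kappa$ are hidden. This holds for all $N\ge2$, all $d$ and $\kappa$, and all $\varepsilon$ below a fixed inverse polynomial in $N\kappa$. The lower bound applies to arbitrary randomized protocols. It keeps the factor $\log\frac1\varepsilon$ when the dimension is fixed and $\varepsilon\to0$, which no family of quadratic instances can do.

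## 1 Introduction

Quantized gradient methods converge linearly, so each new digit of the solution costs a fixed number of bits. This paper determines that number up to logarithms of $\kappa$.

In the large-memory setting, where workers compute exact gradients, the main theorem of [1] gives $\tilde O(Nd\kappa)$ bits per digit. Its accelerated version gives $\tilde O(Nd\sqrt\kappa)$. Methods that sample workers need $\tilde O(N+N^{3/4}\sqrt\kappa)$ real vectors per digit [2, 3, 4]. The best lower bound we know for unrestricted protocols is $\Omega(Nd)$ bits per digit, due to Alistarh and Korhonen [5]. They ask how the complexity depends on $\kappa$ for non-quadratic functions.

Our contributions are the following.

- **A lower bound for every dimension and arbitrarily high accuracy.** Every protocol needs $\tilde\Omega(d\min\{Nd,N+N^{3/4}\sqrt\kappa\})$ bits per digit. This is the main contribution.
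- **A general tool for many workers.** We show how to turn a two-party information bound into a communication bound that is about $N$ times larger.
- **A matching upper bound.** Under the assumptions of [1], we save a factor $\min\{N^{1/4},\sqrt\kappa\}$ in bits and keep the accelerated number of rounds. The exponent $3/4$ comes from [2]. Our part is the version with quantization in both directions.

| Result | Rounds | Total bits |
|---|---|---|
| DEED-GD [1] | $\tilde O(\kappa\log\frac1\varepsilon)$ | $\tilde O(Nd\kappa\log\frac1\varepsilon)$ |
| A-DEED-GD [1] | $\tilde O(\sqrt\kappa\log\frac1\varepsilon)$ | $\tilde O(Nd\sqrt\kappa\log\frac1\varepsilon)$ |
| **Algorithm 1** | $O(\sqrt\kappa\log\frac1\varepsilon)$ | $\tilde O(d(N+N^{3/4}\sqrt\kappa)\log\frac1\varepsilon)$ |
| Lower bound [5] | any | $\Omega(Nd\log\frac1\varepsilon)$ |
| **Our lower bound** | any | $\tilde\Omega(d\min\{Nd,N+N^{3/4}\sqrt\kappa\}\log\frac1\varepsilon)$ |

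*Table 1. Large-memory setting, for small $\varepsilon$. Related work is discussed in Appendix A.*

## 2 General Framework

### 2.1 Motivation

Quadratics are too easy for our purpose. Workers can send approximate Hessians once and then take preconditioned steps, as in [6]. This costs $\tilde O(Nd^2+Nd\log\frac1\varepsilon)$ bits. A hard function must therefore present a fresh quadratic at every scale.

We place the next quadratic in a small ball around each point of a sparse public set, which we call a code. We then condition the current minimizer to fall near a code point. This conditioning gives the protocol a hint, and the central step is to show that the hint does not help.

The factor $N$ comes from giving the workers noisy additive shares of each quadratic. Such shares are allowed because, as in [1], only the average must be convex.

### 2.2 The model and a general information bound

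A server with no input and $N$ workers minimize $f=\frac1N\sum_if_i$.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex with minimizer $w^*$. To fix the scale, $\|w^*\|\le1$ and $\|\nabla f_i(0)\|\le L$.

**Definition 2.2.** $\mathrm{Bits}(N,d,\kappa,\varepsilon)$ is the least worst-case number of bits in a protocol whose server, on every input satisfying Assumption 2.1, outputs a point within $\varepsilon$ of $w^*$ with probability at least $2/3$. We count both directions of every server–worker link. Local computation and shared randomness are free.

The lower bound holds even if every transmitted bit is visible to all nodes. Information is measured in nats.

**Theorem 2.3.** Let teams $A$ and $B$ have $k\ge1$ workers each. Let $h=(h_A,h_B)$ be a random pair of vectors in a Euclidean space $\mathcal V$, with $\|h\|\le h_{\max}$. Let $Z_i$ be standard Gaussians in $\mathcal V$, independent of each other and of $h$. Worker $i$ of team $A$ receives the *share*
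$$Y_i=h_A+\sigma(Z_i-\bar Z_A),$$
where $\bar Z_A$ is the team average. Team $B$ is treated likewise.

Condition on any event of probability at least $e^{-\Gamma}$. Then the transcript $\Pi$ of any deterministic protocol with at most $C$ bits satisfies
$$I(h;\Pi)\le \frac{3C}{k}+4\Gamma+\frac{2kh_{\max}^2}{\sigma^2}.$$

## 3 Algorithms and Main Result

### 3.1 Stages and quantized queries

We use the double encoding and diminishing absolute errors of [1]. A vector of norm at most $R$ can be sent with error $\alpha\le R$ in $O(d\log(2R/\alpha))$ bits [1, Lemma 2.2].

A *stage* starts with a ball $\mathcal B$ that contains $w^*$. All nodes know its center $c$ and radius $R$. The server and worker $i$ also share a vector $s^i$ with $\|s^i-\nabla f_i(c)\|\le LR$. Initially $c=0$, $R=1$ and $s^i=0$. Put $\alpha=R/(10\kappa)^5$.

To *query* worker $i$ at $y\in\mathcal B$, the server sends $y-c$ with error $\alpha$. The worker decodes a point $\hat y$ and returns $\nabla f_i(\hat y)-s^i$ with error $L\alpha$. This costs $O(d\log2\kappa)$ bits. The server obtains a vector $\tilde\nabla_i(y)$ within $2L\alpha$ of $\nabla f_i(y)$. Write $\tilde\nabla=\frac1N\sum_i\tilde\nabla_i$.

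A point $x\in\mathcal B$ *passes* if $\|\tilde\nabla(x)\|\le LR/(4\kappa^2)$. The stage then ends with
$$c\leftarrow\hat x,\qquad R\leftarrow R/(2\kappa),\qquad s^i\leftarrow\tilde\nabla_i(x).$$
The server outputs $c$ once $R\le\varepsilon$.

### 3.2 Two ways to complete a stage

Set
$$T=\lfloor\min\{N^{1/4},\sqrt\kappa\}\rfloor,\qquad a_t=\frac t{4L},\qquad A_t=\sum_{s\le t}a_s,\qquad \theta=\sqrt{\frac{T(T+1)}{64\kappa}}.$$

**Algorithm 1 (sampled acceleration).**

1. Set $x=z=c$.
2. Repeat $\lceil\theta^{-1}\ln(512\kappa^4)\rceil$ times:
   - Set $y=(x+\theta z)/(1+\theta)$ and $x_0=z_0=y$. Query all workers at $y$.
   - For $t=1,\dots,T$, draw a multiset $I_t$ of $2T^3$ independent uniform workers and compute
   $$y_t=\frac{A_{t-1}x_{t-1}+a_tz_{t-1}}{A_t},\qquad g_t=\tilde\nabla(y)+\frac1{2T^3}\sum_{i\in I_t}\big(\tilde\nabla_i(y_t)-\tilde\nabla_i(y)\big),$$
   $$z_t=\mathrm{Proj}_{\mathcal B}\Big(y-\frac{\sum_{s\le t}a_sg_s}{1+t/T}\Big),\qquad x_t=\frac{A_{t-1}x_{t-1}+a_tz_t}{A_t}.$$
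   - Set $x\leftarrow x_T$ and $z\leftarrow\mathrm{Proj}_{\mathcal B}\big((1-\theta)z+\theta y+(z_T-y)/\theta\big)$.
3. If $x$ does not pass, return to step 1.

**Algorithm 2 (centers of gravity, as in [7]).** Start with $\mathcal K=\mathcal B$. While the centroid $x$ of $\mathcal K$ does not pass, replace $\mathcal K$ by $\{u\in\mathcal K:\langle\tilde\nabla(x),u-x\rangle\le0\}$.

### 3.3 Theoretical analysis

**Theorem 3.1.** There is an absolute constant $C_0$ such that the following hold for all $N\ge2$, $d\ge1$, $\kappa\ge1$ and $0<\varepsilon\le(2N\kappa)^{-C_0}$.

- Algorithm 1 always returns an $\varepsilon$-accurate point. In expectation it uses $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds and $O(d(N+N^{3/4}\sqrt\kappa)\log(2\kappa)\log\frac1\varepsilon)$ bits.
- Algorithm 2 returns such a point with $O(Nd^2\log(2\kappa)\log\frac1\varepsilon)$ bits.
- The smaller of these two bit counts is optimal up to a power of $\log2\kappa$:
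$$\mathrm{Bits}(N,d,\kappa,\varepsilon)=\Omega\left(\frac{d\min\{Nd,\;N+N^{3/4}\sqrt\kappa\}}{\log^{29}(2\kappa)}\,\log\frac1\varepsilon\right).$$

Remark 1: No relation between $d$ and $\varepsilon$ is assumed. For $\kappa=\sqrt N d^2$ and $\varepsilon\to0$, a digit costs $\tilde\Theta(Nd^2)$ bits, against $\tilde\Theta(Nd)$ for quadratics.

Remark 2: The theorem concerns the large-memory setting of [1]. The hard instances have nonconvex local functions, so the lower bound makes no claim about the class where every $f_i$ is convex. We have not optimized the exponent 29.

## 4 Conclusion

Under the assumptions of DEED, a digit of the minimizer costs $d\min\{Nd,N+N^{3/4}\sqrt\kappa\}$ bits, up to powers of $\log 2\kappa$. Sampled acceleration attains this cost when $d\ge\sqrt\kappa N^{-1/4}$, and cutting planes attain it otherwise. The exact logarithmic factor remains open.

## Appendix A. Outline, Tools and Related Work

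Appendix B proves Theorem 2.3. Appendix C proves the upper bounds, and Appendix D proves the lower bound. Auxiliary symbols are local to each appendix. Matrix norms are operator norms unless marked $F$. We use the following known facts.

**(F1) Rectangles.** In a deterministic protocol, the inputs giving a fixed transcript form a product set. In a randomized protocol, independent inputs remain independent given the transcript. Public coins are regarded as part of the transcript.

**(F2) Geometric Brascamp–Lieb inequality, Gaussian form [8].** Let linear maps $B_i$ and numbers $c_i>0$ satisfy $B_iB_i^\top=I$ and $\sum_ic_iB_i^\top B_i=I$. For a standard Gaussian $Z$ and measurable sets $R_i$,
$$\Pr(B_iZ\in R_i\ \forall i)\le\prod_i\Pr(B_iZ\in R_i)^{c_i}.$$

**(F3) Correlation testing [9, eq. (10)].** Let Alice and Bob hold $X$ and $Y$, whose coordinate pairs are i.i.d. standard bivariate normal with correlation $\rho$. Let $\mathbb P^\rho_\Pi$ be the transcript law of a randomized protocol. Then
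$$\mathrm{KL}(\mathbb P^\rho_\Pi\|\mathbb P^0_\Pi)\le\rho^2I(X,Y;\Pi),$$
with the information computed at correlation $\rho$.

**(F4) Rigidity [10, Theorem 5].** Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of a GUE matrix with entry variance $1/n$. Let $\gamma_j$ be the $j/n$ quantile of the semicircle law. For $0.1n\le j\le0.9n$, we have $\mathbb E|\lambda_j-\gamma_j|^2=O(n^{-2}\log n)$.

**(F5) Gaussian matrices.** A real standard Gaussian $s\times s$ matrix has norm above $2\sqrt s+t$ with probability at most $e^{-t^2/2}$. If $\Omega$ is an $r\times s$ complex Gaussian matrix with entry variance $1/n$ and $s<r$, then $\mathbb E(\Omega^*\Omega)^{-1}=\frac n{r-s}I$.

**(F6) Events and divergence.** For any event $F$, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(F)\ln\frac1{\mathbb Q(F)}-\ln2$.

**Related work.** The problem goes back to Tsitsiklis and Luo [7]. Lower bounds that grow with $\sqrt\kappa$ are known for restricted algorithms [11] and in an oracle model [4]. Bounds quadratic in $d$ are known for exact linear systems [12] and for one-way protocols [13]. A weak signal is also spread over all components in the oracle bounds of [14].

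Algorithm 1 combines the variance-reduced gradient of [15] and the outer acceleration of [2] with Nesterov's estimate sequences. The lower bound borrows the following ideas.

- The shift of correlation by shared randomness comes from [9].
- The chain in Lemma D.1 uses Newman's rational approximation [16], arranged as in domain-wall constructions in lattice physics.
- Limiting information during a protocol is in the spirit of [17].
- Testing a rectangle on a random grid is in the spirit of [18].
- Arguments with robustly independent vectors appear in [19].
- The direct-sum embedding is adapted from [20].

## Appendix B. Proof of the General Information Bound

**Proof sketch.** The Brascamp–Lieb inequality lets us replace the dependent shares by independent ones at a price of about $C/k$. Independent shares reveal little about $h$.

**Proof of Theorem 2.3.** For $k=1$, use $I(h;\Pi)\le C\ln 2$. Let $k\ge2$. Let $p(h)$ be the probability of the conditioning event given $h$. Let $P_h$ be the transcript law given $h$ and that event. Let $Q_h$ be the transcript law when the shares are independent Gaussians with mean $h_A$ or $h_B$ and covariance $\sigma^2\frac{k-1}kI$.

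Apply (F2) on $\{z\in\mathcal V^k:\sum z_i=0\}$ with $B_iz=\sqrt{k/(k-1)}\,z_i$ and $c_i=1-1/k$. Doing this for each team and using (F1) gives
$$p(h)P_h(\pi)\le Q_h(\pi)^{1-1/k}.$$
Since $P_h$ has entropy at most $C\ln2$,
$$\mathrm{KL}(P_h\|Q_h)\le\frac{C\ln2}{k-1}+2\ln\frac1{p(h)}.$$
By Jensen's inequality,
$$\mathrm{KL}(P_h\|Q_0)=2\,\mathrm{KL}(P_h\|Q_h)+\mathbb E_{P_h}\ln\frac{Q_h^2}{P_hQ_0}\le2\,\mathrm{KL}(P_h\|Q_h)+\ln\sum_\pi\frac{Q_h(\pi)^2}{Q_0(\pi)}.$$
By data processing, the last term is at most its value for the Gaussian inputs themselves. That value is $k^2\|h\|^2/((k-1)\sigma^2)\le2kh_{\max}^2/\sigma^2$.

Under the conditioned law, $\mathbb E\ln(1/p(h))\le\ln\mathbb E[1/p(h)]\le\Gamma$. The theorem follows from $I(h;\Pi)\le\mathbb E\,\mathrm{KL}(P_h\|Q_0)$. ∎

## Appendix C. Proof of the Upper Bounds

If $x$ passes, then $\|\nabla f(\hat x)\|\le LR/(2\kappa^2)$, so $\|\hat x-w^*\|\le R/(2\kappa)$. The new $s^i$ has error at most $L\alpha$. Thus the stage invariants persist, and there are $O(\log\frac1\varepsilon/\log2\kappa)$ stages.

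Since $\|\nabla f\|^2\le2L(f-f^*)$, a point passes whenever
$$f(x)-f^*\le\Delta:=LR^2/(128\kappa^4).$$

### C.1 Proof for Algorithm 1

**Proof sketch.** The inner loop acts like one gradient step for smoothness $\Lambda=2/A_T\asymp L/T^2$. The outer loop accelerates this step.

**Lemma C.1.** Put $v=\Lambda(y-z_T)$. For fixed $y,u\in\mathcal B$,
$$\mathbb E\Big[f(x_T)+\langle v,u-y\rangle+\frac{\|v\|^2}{2\Lambda}\Big]+\frac\mu8\|u-y\|^2\le f(u)+13L\alpha R.$$

**Proof.** Let $\zeta_t=g_t-\nabla f(y_t)$ and $Z=\sum_{t\le T}\|z_t-y\|^2$. The point $y_t$ is a convex combination of the $z_s$ with weights at most $4/(t+1)$. Hence $\|y_t-y\|^2\le4Z/(t+1)$.

The point $z_t$ minimizes over $\mathcal B$ the function
$$\psi_t(u)=\sum_{s\le t}a_s\big[f(y_s)+\langle g_s,u-y_s\rangle\big]+\frac{1+t/T}2\|u-y\|^2.$$
Strong convexity of $\psi_{t-1}$ gives
$$\psi_t(z_t)\ge\psi_{t-1}(z_{t-1})+\tfrac12\|z_t-z_{t-1}\|^2+a_t\big[f(y_t)+\langle g_t,z_t-y_t\rangle\big]+\tfrac1{2T}\|z_t-y\|^2.$$
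Smoothness and convexity of $f$, together with $La_t^2/A_t\le\frac12$, give
$$A_tf(x_t)\le A_{t-1}f(x_{t-1})+a_t\big[f(y_t)+\langle\nabla f(y_t),z_t-y_t\rangle\big]+\tfrac14\|z_t-z_{t-1}\|^2.$$
Subtract the two inequalities and sum over $t$. Use $-a_t\langle\zeta_t,z_t-z_{t-1}\rangle\le a_t^2\|\zeta_t\|^2+\frac14\|z_t-z_{t-1}\|^2$, the bound $\psi_T(z_T)\le\psi_T(u)-\|u-z_T\|^2$, and strong convexity of $f$. This yields
$$A_T\big(f(x_T)-f(u)\big)+\|u-z_T\|^2-\|u-y\|^2\le\sum_t\Big[a_t\langle\zeta_t,u-z_{t-1}\rangle+a_t^2\|\zeta_t\|^2-\frac{\mu a_t}4\|u-y_t\|^2\Big]-\frac Z{2T}.$$

The error $\zeta_t$ has two parts. The sampling part is conditionally centered, with conditional second moment at most $L^2\|y_t-y\|^2/(2T^3)$. The quantization part has norm at most $6L\alpha$. The three sums on the right therefore have expectations at most
$$12A_TL\alpha R,\qquad \frac{\mathbb EZ}{4T}+A_TL\alpha R,\qquad -\frac{\mu A_T}8\|u-y\|^2+\frac{\mathbb EZ}{4T}.$$
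The last bound uses $\|u-y_t\|^2\ge\frac12\|u-y\|^2-\|y_t-y\|^2$ and $T^2\le\kappa$. The terms in $Z$ cancel. Divide by $A_T$. ∎

**Proof of the first claim.** Let $\Phi=f(x)-f^*+\frac\mu8\|z-w^*\|^2$ and $\bar z=(1-\theta)z+\theta y$. Write $z^+$ and $\Phi^+$ for the values after one outer step. Since $\theta^2=\mu/(4\Lambda)$,
$$\tfrac\mu8\|z^+-w^*\|^2\le\tfrac\mu8\big[(1-\theta)\|z-w^*\|^2+\theta\|y-w^*\|^2\big]-\theta\langle v,\bar z-w^*\rangle+\frac{\|v\|^2}{2\Lambda}.$$
Add Lemma C.1 at $u=x$ and at $u=w^*$, with weights $1-\theta$ and $\theta$. The terms in $v$ cancel because $y=(1-\theta)x+\theta\bar z$. Therefore
$$\mathbb E\Phi^+\le(1-\theta)\Phi+13L\alpha R.$$
Initially $\Phi\le LR^2$. After step 2 we have $\mathbb E\Phi\le\Delta/4+13L\alpha R/\theta\le\Delta/2$. So $x$ passes with probability at least $1/2$.

An attempt has $O(\sqrt\kappa\log(2\kappa)/T)$ outer steps. Each takes $T+1$ rounds and $N+2T^4\le3N$ queries. Multiplying by the cost of a query and the number of stages proves the claim. ∎

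### C.2 Proof for Algorithm 2

Let $\mathcal B'=w^*+(\mathcal B-w^*)/(32\kappa^2)$. On $\mathcal B'$ we have $f-f^*\le\Delta/4$. If $x$ does not pass, then every $u\in\mathcal B'$ satisfies
$$\langle\tilde\nabla(x),u-x\rangle\le f(u)-f(x)+4L\alpha R<0.$$
So $\mathcal K$ always contains $\mathcal B'$. By Grünbaum's inequality, a cut through the centroid keeps at most a fraction $1-1/e$ of the volume. A stage therefore has $O(d\log2\kappa)$ cuts, each using $N$ queries. ∎

## Appendix D. Proof of the Lower Bound

**Proof sketch.** We first build a quadratic that two players can minimize only by revealing about $n^2$ nats (D.1). We plant its minimizer on a code (D.2). We then convert any protocol for the planted problem into one for the original problem (D.3). Finally we nest independent planted problems inside one function (D.4) and add up their costs (D.5).

Throughout, $\ell$ and $n$ are integers with
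$$\ell\ge\ell_0,\qquad n\ge\ell^{20},\qquad P:=2^\ell\ge Nn,$$
where $\ell_0$ is a sufficiently large absolute constant. The notation $o(1)$ refers to $\ell\to\infty$, uniformly in the other parameters. Put $\rho=20\ell/n$ and $\nu=n^{-2}\ell^{-12}$.

### D.1 A hard quadratic

**Lemma D.1.** Let $X,Y$ be real $n\times n$ Gaussian matrices as in (F3). There are an integer $b$ with $n\ell\le b=O(n\ell^2)$ and maps $X\mapsto H_A$, $Y\mapsto H_B$ into real symmetric $b\times b$ matrices, with $0\preceq H_A,H_B\preceq I$, for which the following holds. With probability $1-o(1)$, the sum $H=H_A+H_B$ satisfies

- (a) $\lambda_{\min}(H)\le n^{-10}$, if the correlation is $0$;
- (b) $\operatorname{tr}H^{-1}=O(n^2\ell^{10})$, if the correlation is $-\rho$.

**Proof.** *Step 1: counting eigenvalues.* The matrix $W(X)=\big(X+X^\top+\mathrm i(X-X^\top)\big)/(2\sqrt n)$ is GUE. Draw $\tau$ uniformly from $[\frac12,1]$ and put
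$$S_A=\tfrac16\big(W(X)/\sqrt2-\tau I\big),\qquad S_B=\tfrac16W(Y)/\sqrt2,\qquad S=S_A+S_B.$$
Then $6S+\tau I$ is GUE in case (a), and $\sqrt{1-\rho}$ times GUE in case (b).

Let $j$ be the least index with $\gamma_j\ge\tau+\ell/n$, and put $r=n-j$. The quantiles here have spacing $O(1/n)$. By (F4), a GUE matrix has $\lambda_j>\tau$ and $\lambda_{j+1}\le\tau+3\ell/n$ with probability $1-o(1)$. Also $\sqrt{1-\rho}\,(\tau+3\ell/n)<\tau$. Hence the number $n_+$ of positive eigenvalues of $S$ is at least $r+1$ in case (a), and at most $r-1$ in case (b).

Draw an independent $r\times n$ complex Gaussian matrix $\Omega$ with entry variance $1/n$. With probability $1-o(1)$, the matrices $W(X)$, $W(Y)$ and $\Omega$ have norm at most 3, and then $\|S\|\le1$. In the construction, any of the three with larger norm is replaced by zero.

Given $X$ and $Y$, each eigenvalue $s_a$ of $S$ has density at most 12. So $\min_a|s_a|\ge1/(n\ell)$ with probability $1-o(1)$. The sum of $1/|s_a|$ over $1/(n\ell)\le|s_a|\le1$ has mean $O(n\ell)$. Thus, with probability $1-o(1)$,
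$$\sum_a1/|s_a|\le\Lambda:=n\ell^2 .$$

*Step 2: a chain of equations.* Let $\omega_t=2^{-t/(4\ell)}$ and $p=4\ell\lceil\log_22\Lambda\rceil=O(\ell^2)$. Then $\frac1{4\Lambda}\le\omega_p\le\frac1{2\Lambda}$. For $u=(u_0,\dots,u_p)\in(\mathbb C^n)^{p+1}$, write $y_t=\sqrt{\omega_t}\,u_t$. Define $\mathsf Ku=(e_0,\dots,e_{p+1})$ by
$$e_0=\Omega u_0,\qquad e_t=\frac{(\omega_t+S)y_t-(\omega_t-S)y_{t-1}}{\sqrt{\omega_t}}\quad(1\le t\le p),\qquad e_{p+1}=u_p .$$
Write $\mathsf K=\mathsf K_A+\mathsf K_B$, where $\mathsf K_B$ collects the terms containing $S_B$. Both parts have norm $O(1)$.

For $s\in[1/\Lambda,1]$, let $\beta_t=(\omega_t-s)/(\omega_t+s)$. Always $|\beta_t|\le1$. For the $4\ell$ indices with $\omega_t\in[s/2,s)$ we have $|\beta_t|\le\frac13$. So $|\beta_1\cdots\beta_t|\le n^{-6}$ once $\omega_t\le s/2$. It follows that for every $t\le p$,
$$|\beta_1\cdots\beta_t|/\sqrt{\omega_t}\le\sqrt{2/s}.\tag{1}$$

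In case (a), the positive eigenspace of $S$ contains a unit vector $u_0\in\ker\Omega$. Solving $e_1=\dots=e_p=0$ gives $\|\mathsf Ku\|\le n^{-6}/\sqrt{\omega_p}\le n^{-5}$.

*Step 3: a left inverse in case (b).* Work in an eigenbasis of $S$. Subscripts $\pm$ refer to the positive and negative eigenspaces. Put $D=|S|^{-1/2}$. We recover $u$ linearly from $e=\mathsf Ku$.

- If $s_a<0$, solve backward from $y_p=\sqrt{\omega_p}\,e_{p+1}$. Each $y_{t,a}$ is a combination of $e_{1,a},\dots,e_{p+1,a}$ with coefficients of modulus at most $|s_a|^{-1/2}$. This uses $\sqrt\omega/(\omega+|s|)\le|s|^{-1/2}$.
- If $s_a>0$, solve forward. Each $y_{t,a}$ is such a combination plus $\beta_1\cdots\beta_t\,y_{0,a}$.
- Finally, $y_{0,+}=\Omega_+^\dagger(e_0-\Omega_-y_{0,-})$.

By (1), the resulting left inverse $\mathsf L$ satisfies
$$\|\mathsf L\|_F\le(p+1)\sqrt{\Lambda/\omega_p}+\sqrt2\,(p+1)\big(\|D_+\Omega_+^\dagger\|_F+\|D_+\Omega_+^\dagger\Omega_-D_-\|_F\big).$$
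By (F5), the squares of the last two norms have means at most $n\Lambda$ and $\Lambda^2$. So both norms are at most $\ell\Lambda$ with probability $1-o(1)$. Then $\|\mathsf L\|_F=O(n\ell^5)$.

*Step 4: splitting.* Let $H_A$ and $H_B$ be the real quadratic forms $\|\mathsf K_Au-z\|^2$ and $\|\mathsf K_Bu+z\|^2$ in $(u,z)$, multiplied by a small absolute constant. In case (a), take $z=\mathsf K_Au$ with $u$ from Step 2. In case (b), the two residuals $e',e''$ determine $u=\mathsf L(e'+e'')$ and $z=\mathsf K_Au-e'$. This left inverse has Frobenius norm $O(n\ell^5)$, which gives (b). Finally, fix $(\tau,\Omega)$ so that both failure probabilities are $o(1)$. ∎

Let $\mathbb S$ be the space of symmetric $(b+1)\times(b+1)$ matrices, with the Frobenius inner product. For $h\in\mathbb S$ and $x\in\mathbb R^b$, put $\tilde x=(x,1)$ and $q_h(x)=\frac12\tilde x^\top h\tilde x$. Alice's *secret* is
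$$h_A=\operatorname{diag}(H_A+\nu I,0)+n^{-4}E_A,$$
where $E_A$ is an independent standard Gaussian in $\mathbb S$, conditioned on $\|E_A\|\le3\sqrt{b+1}$. Bob's secret $h_B$ is defined in the same way.

Each secret has norm at most $\frac32$. The Hessian $H'$ of $q_{h_A+h_B}$ lies between $H+\frac32\nu I$ and $H+3\nu I$. The minimizer $x^*$ has norm $o(1)$. Unless stated otherwise, $X$ and $Y$ are independent.

**Lemma D.2.** Suppose that after a two-party protocol, one player either abstains or names a point within $n^{-3}$ of $x^*$, and never names a wrong point. If that player answers with probability at least $\frac14$, then $I(h_A,h_B;\Pi)\ge n^2/\ell^3$.

**Proof.** Up to total variation $o(1)$, we have $x^*=-n^{-4}H'^{-1}g$, where $g$ is a standard Gaussian independent of $H'$.

In case (a), $\lambda_{\min}(H')\le4\nu$, so $\|x^*\|\ge n^{-2}\ell^{11}$ with probability $1-o(1)$. In case (b), $\mathbb E_g\|x^*\|\le n^{-4}\operatorname{tr}H^{-1}=O(n^{-2}\ell^{10})$.

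Let the player send one more bit, saying whether it has an answer of norm at least $\frac12n^{-2}\ell^{11}$. This bit is 1 with probability at least $\frac14-o(1)$ at correlation $0$, and with probability $o(1)$ at correlation $-\rho$. By (F6), the extended transcript has $\mathrm{KL}(\mathbb P_\Pi^0\|\mathbb P_\Pi^{-\rho})\ge1$.

Now write $X=(X'+U)/\sqrt2$ and $Y=(Y'+U')/\sqrt2$, where $(U,U')$ is public and has correlation $-2\rho$. Correlations $2\rho$ and $0$ for $(X',Y')$ give correlations $0$ and $-\rho$ for $(X,Y)$. Apply (F3) conditionally on $(U,U')$:
$$1\le4\rho^2I(X',Y';\Pi\mid U,U')\le4\rho^2I(h_A,h_B;\Pi).$$
Here $X$ and $Y$ are independent. The second inequality holds because $\Pi$ depends on $X',Y',U,U'$ only through the secrets. Removing the extra bit loses at most $\ln2$. ∎

We also need a small-ball estimate. Call $x_1,\dots,x_s$ *separated* if each $\tilde x_t$ is at distance at least $P^{-8}$ from the span of the earlier ones. For fixed separated points with $s\le b/2$, and fixed vectors $v_t$,
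$$\Pr\big(\|\nabla q_{h_B}(x_t)-v_t\|\le P^{-69}\text{ for all }t\big)\le2P^{-28bs}.\tag{2}$$

To prove (2), remove the conditioning of $E_B$ at the cost of a factor 2. Fix $Y$ and $E_B\tilde x_1,\dots,E_B\tilde x_{t-1}$. Project $h_B\tilde x_t$ onto the subspace orthogonal to $\tilde x_1,\dots,\tilde x_{t-1}$ and to the last coordinate axis. This subspace has dimension at least $b/2$. The projection is Gaussian with covariance at least $\frac12P^{-24}I$. So constraint $t$ has conditional probability at most $(P^{-56})^{b/2}$. The same estimate holds for $h_A$.

### D.2 Planting the minimizer on a code

Put
$$k=\lfloor N/2\rfloor,\qquad \sigma^2=kb\ell^5/n^2,\qquad \eta=P^{-70},\qquad\lambda=P^{-76},\qquad\delta=P^{-78}.$$
Let $[\cdot]$ round every entry to the nearest multiple of $\delta$.

Form shares $Y_i$ of the two secrets as in Theorem 2.3. Condition on $\|Z_i-\bar Z\|\le2\sqrt{b+1}+\sqrt{2\ln2N}$ for all $i$, where $\bar Z$ is the average of $i$'s team. By (F5), this event has probability at least $\frac12$.

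Alice's input $\mathbf A$ consists of $h_A$ and her team's shares. Bob's input $\mathbf B$ is analogous. They are independent, and we call their joint law $\mathbb P_0$.

Worker $i$ uses the matrix $G_i=[\frac NkY_i]$. If $N$ is odd, the remaining worker uses $G_i=0$. Then $\|G_i\|=O(\sqrt N\ell^5)$. The average $\bar G$ of all $N$ matrices is within $b\delta$ of $h_A+h_B$. Hence $\|\bar G\|\le4$ and $q_{\bar G}$ is $\nu$-strongly convex. Define
$$c=\big[\arg\min q_{[h_A]+[h_B]}\big],\qquad r=\frac1N\sum_i\big[\nabla q_{G_i}(c)\big].$$
Then $\|c\|\le\frac12$ and $\|r\|=O(b\delta)\le\lambda/2$.

Tile $\mathbb R^b$ by cubes of side $\eta$ whose faces lie midway between points of $\delta\mathbb Z^b$. Call these cubes *cells*. A point is *interior* if it is farther than $\eta P^{-3}$ from the boundary of its cell. By averaging over shifts, we fix a tiling for which $c$ is interior with probability $1-o(1)$. The center $x$ of the cell of $c$ satisfies
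$$\|\nabla q_{h_A+h_B}(x)\|\le P^{-69}.\tag{3}$$

A *label* of a cell is a pair $(c',r')$. Here $c'$ is a point of $\delta\mathbb Z^b$ in the cell, and $r'\in\frac\delta N\mathbb Z^b$ has norm at most $\lambda/2$. Every cell has the same number $M\le P^{11b}$ of labels.

A *code* chooses one label for each cell. Let $\mathcal E$ be the event that $c$ is interior and $(c,r)$ is the chosen label of its cell. Put $V=P^4M$.

**Lemma D.3.** There is a code with the following properties.

- (a) $\frac1{2M}\le\mathbb P_0(\mathcal E)\le\frac{1.01}M$.
- (b) Take any inputs $\mathbf A_1,\dots,\mathbf A_V$ and $\mathbf B_1,\dots,\mathbf B_V$, and consider the $V^2$ pairs $(\mathbf A_i,\mathbf B_j)$. Let $g$ count the distinct cells of the pairs with interior $c$. Let $g'$ count the distinct cells of the pairs in $\mathcal E$. Then $g'\ge(g-0.01V^2)/M$.

**Proof.** Choose the labels independently and uniformly. Then $\mathbb P_0(\mathcal E)$ is a sum of independent contributions, one for each cell, with total mean $(1-o(1))/M$. By (2) and (3), each contribution is at most $2P^{-28b}$. So the variance is $o(M^{-2})$, and (a) holds with probability $1-o(1)$.

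For fixed inputs, $g'$ dominates a $\mathrm{Bin}(g,1/M)$ variable. By the Chernoff bound, (b) fails for these inputs with probability at most
$$\exp\big(-V^2/(20000M)\big)=\exp(-VP^4/20000).$$
Only the rounded secrets and the matrices $G_i$ matter. For each player these take at most $\exp(O(Nb^2\ell))\le e^{P^3}$ values. A union bound over $e^{2VP^3}$ choices finishes the proof. ∎

Fix this code. The *planted law* is $\mathbb P_1=\mathbb P_0(\cdot\mid\mathcal E)$.

### D.3 The planted problem is still hard

**Lemma D.4.** Suppose the transcript of a two-party protocol of bounded length determines a guess that equals $c$ with $\mathbb P_1$-probability at least $0.66$. Then $I_1:=I_{\mathbb P_1}(h_A,h_B;\Pi)=\Omega(n^2/\ell^4)$.

**Proof.** We may assume $I_1\le n^2$.

*Step 1: bounding the information under $\mathbb P_0$.* Put $K=400(I_1+2\ln2M+1)$. Replace every bit by many copies, each flipped independently with probability $\frac13$. Both players continue with the majority value. Use enough copies that, for every input, the new transcript is within total variation $e^{-K}$ of the old transcript passed through this noise.

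Let $a_t(h_A)$ be the density, relative to the prior, of the $\mathbb P_0$-posterior of $h_A$ after $t$ bits. It changes only when Alice speaks, and then by a factor of at most 2. Define $a'_t(h_B)$ likewise. Let $F$ be the event that one of these densities ever exceeds $e^K$.

Let $\mathbb Q$ make the secrets independent of the transcript, with their $\mathbb P_0$ marginals. Under $\mathbb Q$, both densities are nonnegative martingales of mean one. Hence $\mathbb Q(F)\le2e^{-K}$.

For the old transcript, the joint $\mathbb P_1$-law of secrets and transcript has divergence at most $I_1+2\ln2M$ from the corresponding $\mathbb Q$, because $\mathbb P_1\le2M\,\mathbb P_0$. Noise does not increase divergence. So (F6) gives
$$\mathbb P_1(F)\le e^{-K}+\frac{I_1+2\ln2M+\ln2}{K-\ln3}\le0.01 .$$

Modify the protocol once more. After a player's density exceeds $e^K$, that player ignores its input. It draws each later bit from the conditional law of that bit, given the transcript so far, in the unmodified protocol under $\mathbb P_0$.

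Under $\mathbb P_0$ and given the secrets, a transcript is now at most $4e^{2K}$ times as likely as under $\mathbb Q$. Hence the modified protocol has
$$I_0:=I_{\mathbb P_0}(h_A,h_B;\Pi)\le2K+\ln4=O(I_1+b\ell).$$
Its guess is correct with $\mathbb P_1$-probability at least $0.64$.

*Step 2: a list without the hint.* Run the modified protocol under $\mathbb P_0$. Given $\Pi$, the inputs have a product law $\alpha\otimes\beta$. Draw $\mathbf A_1,\dots,\mathbf A_V$ from $\alpha$ and $\mathbf B_1,\dots,\mathbf B_V$ from $\beta$, all independently. Each triple $(\Pi,\mathbf A_i,\mathbf B_j)$ has the law of a true run.

At least $g'-1$ of the pairs lie in $\mathcal E$ and have $c$ different from the guess. By Lemma D.3,
$$0.36\cdot\frac{1.01}MV^2\ge\mathbb Eg'-1\ge\frac{\mathbb Eg-0.01V^2}M-1 .$$
Thus $\mathbb Eg\le0.38V^2$. At most $g$ pairs are interior and alone in their cell. So, with probability at least $0.6$, the pair $(1,1)$ shares its cell with another pair $(i,j)$.

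Such a pair has $j\ne1$ or $i\neq1$, and one of these alternatives has probability at least $0.3$. The rest of the argument is symmetric in the two players, so assume it is the first.

Let $\mathcal L$ be the list of cell centers of the pairs with $j\ne1$. Then $|\mathcal L|\le P^{23b}$. Given $\Pi$, the pair $(\mathbf A_1,\mathcal L)$ is independent of $\mathbf B_1$. With probability at least $0.3$, the list contains the cell center of $(\mathbf A_1,\mathbf B_1)$.

*Step 3: from the list to a subspace.* Put $s=\lceil100(I_0+1)/b\rceil\le b/2$. Bob, holding $\mathbf B$ and $\Pi$, can simulate $100s$ independent trials. In trial $t$ he draws a copy $(\mathbf A^{(t)},\mathcal L_t)$ of $(\mathbf A_1,\mathcal L)$ given $\Pi$. He computes the cell center $x_t$ of $(\mathbf A^{(t)},\mathbf B)$. He *selects* $x_t$ if $x_t\in\mathcal L_t$ and the selected sequence stays separated.

Suppose he selects at least $s$ points. By (3), the lists then contain a separated sequence of length $s$ that satisfies the constraints in (2). Each $v_t$ there is determined by the point and by $\mathbf A^{(t)}$. There are at most $(100sP^{23b})^s\le P^{24bs}$ candidate sequences.

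If $h_B$ were independent of $\Pi$ and of the copies, some candidate would satisfy its constraints with probability at most $2P^{-4bs}\le e^{-bs}$. The true law has divergence $I(h_B;\Pi)\le I_0$ from that one. By (F6), the true probability is at most $(I_0+1)/(bs)\le0.01$.

Hence a uniformly random trial $t$ makes a selection with probability at most $0.02$. With probability at least $0.28$, the point $x_t$ is listed but not selected. In that case $\tilde x_t$ is within $P^{-8}$ of the span of the vectors $\tilde x_{t'}$ selected earlier.

So let Bob choose $t$ uniformly and run only the first $t-1$ trials. Alice's true input has the same conditional law as $\mathbf A^{(t)}$. With probability at least $0.28$, the true cell center $x$ therefore has $\tilde x$ within $P^{-8}$ of Bob's span.

*Step 4: solving.* Bob sends an orthonormal basis $U$ of his span and the matrix $h_BU$, with entries rounded to multiples of $P^{-12}$. This takes $O(sb\ell)$ bits.

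Alice looks for a cell center $x$ such that $\|\nabla q_{h_A+h}(x)\|\le P^{-7}$ for every $h\in\mathbb S$ of norm at most 2 consistent with this message. She names such a point if there is one, and abstains otherwise. She is never wrong, because $P^{-7}/\nu\le n^{-3}$.

Every consistent $h$ has $\|(h-h_B)U\|=O(bP^{-12})$. In the event found in Step 3, the true center thus satisfies $\|(h-h_B)\tilde x\|\le5P^{-8}$. By (3) it qualifies, so Alice answers.

Lemma D.2 now gives
$$n^2/\ell^3\le I_0+O(sb\ell)=O\big((I_1+b\ell)\ell\big).$$
Since $b\ell=o(n^2/\ell^4)$, the lemma follows. ∎

### D.4 Nesting the scales

Call a chosen label $(c',r')$ *active* if $c'$ is interior and $\|c'\|\le\frac12$.

**Lemma D.5.** Take $T$ instances from the support of $\mathbb P_0$, with matrices $G_{i,t}$ and points $c_t$. From the code and $G_{i,1},\dots,G_{i,T}$ alone, worker $i$ can form a function $F_i$ on $\mathbb R^b$ with these properties.

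- (a) The Lipschitz constant of $\nabla F_i$ and the norm $\|\nabla F_i(0)\|$ are $O(\sqrt N\ell^5)$.
- (b) The average $F$ is $\frac\nu2$-strongly convex.
- (c) If every instance lies in $\mathcal E$, then $F$ is minimized at $\sum_{t\le T}\lambda^{t-1}c_t$. Any point within $\lambda^T$ of this minimizer determines all the $c_t$.

**Proof.** Let $\chi$ be a fixed smooth radial cutoff, equal to 1 for $\|y\|\le2$ and to 0 for $\|y\|\ge3$. Let $K_0$ be a large absolute constant. Let $\phi$ be the radial function of compact support whose radial derivative at radius $\varrho$ is
$$0\ \text{ on }[0,1],\qquad K_0(\varrho-1)\ \text{ on }[1,3],\qquad \max\{0,\,2K_0-\tfrac\nu2(\varrho-3)\}\ \text{ on }[3,\infty).$$
It is $C^1$ and vanishes for $\|y\|\ge P^3$. Its Hessian lies between $-\frac\nu2I$ and $K_0I$ almost everywhere. On $2<\|y\|<3$ its Hessian is at least $\frac{K_0}2I$.

Write $q_{i,t}=q_{G_{i,t}}$, and let $H_{i,t}$ be its Hessian. Set $F_{i,T+1}(y)=\frac12\|y\|^2$. For $t=T,\dots,1$, define
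$$F_{i,t}(x)=q_{i,t}(x)+\lambda^2\sum_{(c',r')\text{ active}}\Phi_{i,t,c'}\Big(\frac{x-c'}\lambda\Big),$$
where
$$\Phi_{i,t,c'}(y)=\phi(y)+\chi(y)\Big(F_{i,t+1}(y)-\tfrac12y^\top H_{i,t}y+\langle e,y\rangle\Big),\qquad e=\frac{[\nabla q_{i,t}(c')]-r'-\nabla q_{i,t}(c')}\lambda .$$
Here $\|e\|\le1$. Each summand is supported inside its own cell and inside the unit ball. So the supports are disjoint, and $F_{i,t}$ is quadratic outside the unit ball. For $\|y\|\le2$,
$$F_{i,t}(c'+\lambda y)=q_{i,t}(c')+\lambda\big\langle[\nabla q_{i,t}(c')]-r',y\big\rangle+\lambda^2\big(\phi(y)+F_{i,t+1}(y)\big).\tag{4}$$

Put $F_i=F_{i,1}$. All these functions are $C^1$ and piecewise smooth. We bound the Hessian of $F_{i,t}$ by downward induction on $t$, region by region.

- For $\|y\|<1$, it is the Hessian of $F_{i,t+1}$.
- For $1<\|y\|<2$, it is $H_{i,t+1}+\nabla^2\phi$, where $H_{i,T+1}=I$.
- For $\|y\|>3$, it is $H_{i,t}+\nabla^2\phi$. Away from all supports it is $H_{i,t}$.
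- For $2<\|y\|<3$, it is $H_{i,t}+\nabla^2\phi$ plus the Hessian of $\chi$ times a quadratic. That last term has norm $O(\sqrt N\ell^5)$ for one worker. Averaged over the workers it has norm $O(1)$, which is at most $K_0/2$.

The averages of the $H_{i,t}$ are at least $\nu I$. This proves (b) and the Lipschitz bound. The bound on $\nabla F_i(0)$ follows because $F_i=q_{i,1}$ outside the unit ball.

If instance $t$ lies in $\mathcal E$, the linear term in (4) averages to exactly zero at $c'=c_t$. Also $\phi$ is constant on the unit ball. So if the average of the $F_{i,t+1}$ is minimized at $y^*$ with $\|y^*\|<1$, then the average of the $F_{i,t}$ is minimized at $c_t+\lambda y^*$. Induction gives the formula in (c).

Active points are more than $4\lambda$ apart. To decode, take the nearest active point, subtract it, divide by $\lambda$, and repeat. ∎

### D.5 Proof of the lower bound in Theorem 3.1

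Put
$$n_*=\min\{d,\sqrt\kappa N^{-1/4}\},\qquad \ell=\ell_0+\lceil2\log_2\kappa\rceil,\qquad n=\lfloor n_*/\ell^9\rfloor.$$
Consider a protocol with $C$ bits, and make all its coins public. We must show that $C=\Omega\big(Nd(1+n_*)\ell^{-29}\log\frac1\varepsilon\big)$.

*The case $n<\ell^{20}$.* Here $n_*<\ell^{29}$, and a packing argument as in [5] suffices. Let $f_i=\frac\mu2\|w-v_i\|^2$. Take the $v_i$ independent and uniform on a $3N\varepsilon$-separated subset of the unit ball of size at least $(3N\varepsilon)^{-d}$.

An accurate output and $v_{-i}$ determine $v_i$. By (F1) and Fano's inequality,
$$C\ge I(v;\Pi)=\sum_iI(v_i;\Pi\mid v_{-i})=\Omega\big(Nd\log\tfrac1\varepsilon\big).$$

*The case $n\ge\ell^{20}$.* Now $N\le\kappa^2$, so $Nn\le N^{3/4}\sqrt\kappa\le2^\ell$. The standing assumptions of this appendix hold, and $b\le d$. Put
$$m=\lfloor d/b\rfloor,\qquad T=\Big\lfloor\frac{\log(1/(10\varepsilon))}{\log(1/\lambda)}\Big\rfloor,\qquad J=mT.$$
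For large enough $C_0$ we have $T=\Omega(\ell^{-1}\log\frac1\varepsilon)$.

Draw $J$ independent instances from $\mathbb P_1$ and divide them into $m$ groups of $T$. Let $F_i^a$ be the function of Lemma D.5 for group $a$. Split $w$ into blocks $w^1,\dots,w^m\in\mathbb R^b$ and a remainder $w^0$. Set
$$f_i(w)=\frac{2\mu}\nu\Big(\frac1m\sum_{a=1}^mF_i^a(\sqrt m\,w^a)+\frac12\|w^0\|^2\Big).$$
The average is $\mu$-strongly convex, and $\|w^*\|\le1$. The smoothness constants and the norms $\|\nabla f_i(0)\|$ are
$$O(\mu\sqrt N n^2\ell^{17})=O(L/\ell)\le L.$$
So Assumption 2.1 holds. On inputs that violate it, extend the protocol arbitrarily.

If the output is $\varepsilon$-accurate, then at least $99\%$ of the rescaled blocks have error at most $10\varepsilon\le\lambda^T$. Hence, for a uniform $j\in[J]$, the transcript gives the point $c$ of instance $j$ with probability at least $0.66$.

*Total information.* Let $h^A_j,h^B_j$ be the secrets of instance $j$, and let $h$ collect all secrets. Apply Theorem 2.3 for each value of the coins, with $\mathcal V=\mathbb S^J$, $\Gamma=J\ln4M$ and $h_{\max}^2=O(Jb)$. This gives
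$$I(h;\Pi)\le3C/k+O(Jn^2/\ell^5).\tag{5}$$

*Information about one instance.* Let $D_j$ be the pair $\big(c,\sum_{i\in A}[\nabla q_{G_i}(c)]\big)$ of instance $j$. Its entropy is $H(D_j)=O(b\ell)$.

Under $\mathbb P_1$, fixing $D_j$ imposes three constraints on the product law $\mathbb P_0$. The first involves only the two secrets and fixes $c$. The second fixes Alice's sum of rounded gradients at that point. The third fixes Bob's sum, through the chosen label. Hence the two inputs are independent given $D_j$ and either one of the secrets.

Alice and Bob can therefore solve a single planted instance as follows. They publicly draw a uniform index $j$ and
$$R_j=(h^A_{<j},\,h^B_{>j},\,D_{-j}).$$
They put their inputs in position $j$, sample their parts of the other instances privately, and simulate the two teams. By the chain rule,
$$I(h_j^A,h_j^B;\Pi\mid R_j)\le H(D_j)+I(h^A_j;h^B_j\mid D_j)+I(h^A_j;\Pi\mid h^B_j,D_j,R_j)+I(h^B_j;\Pi\mid h^A_j,D_j,R_j).$$
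The second term is at most $\ln2M+H(D_j)=O(b\ell)$.

Since the instances are independent, the last term is at most $I(h^B_j;\Pi\mid h^A,h^B_{>j},D)$. These quantities sum over $j$ to
$$I(h^B;\Pi\mid h^A,D)\le I(h;\Pi)+H(D).$$
The third term is handled in the same way.

By (5), the protocol for one instance has information at most $6C/(kJ)+O(n^2/\ell^5)$. By Lemma D.4, this quantity is $\Omega(n^2/\ell^4)$. Therefore
$$C=\Omega\Big(\frac{NmTn^2}{\ell^4}\Big)=\Omega\Big(\frac{Nd\,n_*}{\ell^{16}}\log\frac1\varepsilon\Big).\qquad∎$$
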